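\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,square]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathrm{one}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\vote}{\mathrm{vote}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\title{Optimal repeated labeling in latent difficulty models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how to spend a budget of noisy binary labels when items differ in an unobserved difficulty that is independent of their features and classes.
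For comparing two classifiers and for agnostic learning, the value of a label under the best adaptive protocol is, up to absolute constants, the squared weak-$L^2$ norm of the item reliability.
Labeling once attains the squared $L^1$ norm, which can be smaller by an arbitrary factor.
For comparison we also find the exact asymptotic risk and attain it without knowing the difficulty distribution.
Labeling once attains this risk whenever the log-odds of a correct label have a log-concave density.
\end{abstract}

\section{Introduction}

Human annotation is the main source of labels in machine learning, and it is both noisy and expensive.
A basic design question is whether the next label should go to a new item or to one that has been labeled already \cite{sheng,lin}.
Theory has mostly favored new items.
For training, Khetan, Lipton and Anandkumar \cite{kla} proved a generalization bound that is minimized by one label per item when annotators are accurate enough.
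For evaluation, Dorner and Hardt \cite{dh} proved that, at large budgets, single labels identify the better of two classifiers more reliably than majority votes of any fixed size.

The crowdsourcing literature, meanwhile, has long modeled items as having unequal and unobserved difficulties \cite{whitehill,beigman,ko}.
We work with the following model of this kind.
The items $(X_i,Y_i,\rho_i)$, $i\ge1$, are i.i.d., with features $X_i$, true class $Y_i\in\{\pm1\}$ and latent reliability $\rho_i\in[0,1]$.
The reliability has law $F$ and is independent of $(X_i,Y_i)$.
The $j$th label of item $i$ is
\begin{equation}\label{eq:model}
L_{ij}=Y_i\,\xi_{ij},\qquad \Prob(\xi_{ij}=\pm1\mid X_i,Y_i,\rho_i)=\frac{1\pm\rho_i}{2},
\end{equation}
where the $\xi_{ij}$ are independent given the items.
Annotators always agree on an item with $\rho_i=1$, and they toss coins on an item with $\rho_i=0$.
Unlabeled items are free, and at most $k$ labels may be requested.

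Dorner and Hardt \cite[Section 3]{dh} consider this form of heterogeneity.
They observe that, at a given mean reliability, it can only make a majority vote less accurate, so their conclusion persists.
Repeated labels have a second use, however: they reveal which items are reliable.
A protocol can weight items by their agreement, discard some, and decide from the votes so far whether to continue.
To our knowledge, it has remained open when any such protocol beats labeling once, and by how much.
We answer this question for every $F$.

\subsection{Main contributions}

On the theoretical side, we show that each class of protocols has an exchange rate $\Lambda$.
In minimax terms, $k$ noisy labels are worth on the order of $k\Lambda$ clean ones, both for comparing classifiers and for agnostic learning.
With $\bar F(t)=\Prob(\rho\ge t)$, the rates are as follows, up to absolute constants.
\begin{center}
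\begin{tabular}{l|c}
\hline
Protocol & Exchange rate\\
\hline
one label per item & $(\E\rho)^2$\\[2pt]
numbers of labels fixed in advance & $\sup_t\ t^2\bar F(t)\big/\log\bigl(e/\bar F(t)\bigr)$\\[2pt]
fully adaptive & $\sup_t\ t^2\bar F(t)$\\
\hline
\end{tabular}
\end{center}
The ratio between any two rows is unbounded.
Thus labeling once is optimal in order exactly when the weak-$L^2$ and $L^1$ norms of $\rho$ are comparable.
We also prove that it loses nothing, even in the leading constant for comparison, when the log-odds of a correct label have a log-concave density.
Both results come from a testing problem for a single item, in which we pair each value of the latent variable with its mirror image.

On the algorithmic side, a filter that only counts votes attains the last two rates.
Its gain comes from discarding items.
A rule that assigns a hard label to every item it examines improves on the efficiency of single labels by at most a constant factor, however it decides to stop.
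A second procedure, which needs no knowledge of $F$, attains the exact asymptotic minimax risk for comparison.

\subsection{Relation to prior work}

The closest paper is \cite{dh}, from which we take the comparison problem.
Its theorem concerns unweighted majority votes of a fixed size, and our results are consistent with it.
Over all protocols the role of heterogeneity is reversed.
At a given mean, constant reliability is the most favorable case for majority voting and the least favorable case for optimal relabeling.
Cheng, Asi and Duchi \cite{cad} compare aggregated and unaggregated labels for fitting a classifier with a given number of labels per item.

Karger, Oh and Shah \cite{kos} showed that adaptivity saves only a constant factor, in the minimax sense, when tasks are equally difficult.
Khetan and Oh \cite{ko} showed that it saves more when they are not.
Both papers recover the labels of a given list of tasks, so the hard tasks drive the budget.
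In our problems items can be replaced, and the easy ones matter.

Our filter is a sequential test of the type used to search for a biased coin \cite{mtn,ck,jhr} and to estimate the proportions in a mixture of coins \cite{lv}.
A logarithmic gap between adaptive and fixed sampling is known in that literature for two types of coins.
Our main technical contribution is a matching converse for arbitrary mixtures, where a protocol may try to exploit many scales of reliability at once.
The ratio defining the adaptive rate has the form of a Gittins index \cite{gittins}.
The pairing in Lemma~\ref{lem:reflect} follows Gao, Ma and Yuan \cite[Lemma 3.1]{gmy}, who used it to identify a likelihood ratio test with edge counting in latent space networks.

\paragraph{Notation}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.
These constants never depend on $F$.
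Logarithms are natural, $\sgn(0)=0$, and $\Phi$ is the standard normal distribution function.
KL and TV denote Kullback--Leibler divergence and total variation distance.

\section{Method}

Our protocols treat items one at a time and reduce the labels of each item to a score.
Dropping the item index, let $S_n=L_1+\dots+L_n$.
A \emph{scoring rule} consists of a bounded stopping time $\tau\ge1$ and a score $g=g(L_1,\dots,L_\tau)\in[-1,1]$.
We require that flipping all labels preserves $\tau$ and changes the sign of $g$.
By \eqref{eq:model}, we then have $g=Y\zeta$, where $(\tau,\zeta)$ is independent of $(X,Y)$.
The \emph{efficiency} of the rule is
\[
\eff(\tau,g)=\frac{(\E\zeta)^2}{\E\zeta^2\;\E\tau}
\]
if $\E\zeta>0$, and zero otherwise.

Given scores $g_1,\dots,g_n$, we select the candidate classifier that maximizes
\begin{equation}\label{eq:erm}
\sum_{i=1}^n g_i\,f(X_i).
\end{equation}
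If the budget runs out before all $n$ items are scored, we stop and return an arbitrary candidate.

\subsection{A counting filter}

The first rule keeps an item only while one class maintains a lead proportional to the number of votes.

\begin{algo}[Counting filter]\label{alg:filter}
The inputs are a level $t\in(0,1]$, a block size $b$ and a number of blocks $J$.
\begin{enumerate}
\item Request $b$ labels and set $s=\sgn(S_b)$.
\item For $j=1,\dots,J$: if $sS_{jb}<tjb/2$, stop and return $g=0$. Otherwise, if $j<J$, request $b$ more labels.
\item Return $g=s$.
\end{enumerate}
\end{algo}

With $\eta=\bar F(t)$, we use two tunings:
\begin{align}
\text{adaptive:}\quad & b=\lceil 32/t^2\rceil, && J=\lceil\log(e/\eta)\rceil,\label{eq:tune-ad}\\
\text{fixed:}\quad & b=\lceil 32\log(e/\eta)/t^2\rceil, && J=1.\label{eq:tune-fix}
\end{align}
In each case $t$ is a maximizer in the corresponding row of the table above.

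\subsection{A variant that estimates the reliability distribution}

The filter needs two numbers that depend on $F$, and it loses a constant factor.
The next procedure removes both drawbacks for large budgets.

\begin{algo}[Pilot and optimal stopping]\label{alg:pilot}
The input is the budget $k$. Let $n_0=\lfloor k^{1/3}\rfloor$ and $N=\lceil\log k\rceil$.
\begin{enumerate}
\item Label $n_0$ items $n_0$ times each. Let $\widehat F$ be the empirical law of their values of $|S_{n_0}|/n_0$.
\item Let $\widehat\E$ denote expectation for one item with $\rho\sim\widehat F$ and uniform $Y$, and set $\widehat u_n=\widehat\E[Y\mid L_1,\dots,L_n]$.
Among flip-invariant stopping times $1\le\tau\le N$, choose one that maximizes $\widehat\E\,\widehat u_\tau^2/\widehat\E\tau$.
\item Apply the rule $(\tau,\widehat u_\tau)$ to $n=\lfloor(1-1/N)k/\widehat\E\tau\rfloor$ new items.
\end{enumerate}
\end{algo}

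Posterior means are set to zero on sequences of probability zero.
Since $(n,S_n)$ is a Markov chain, step 2 reduces to backward induction on $O(N^2)$ states and a search over the value of the ratio.

\section{Theoretical results}

\subsection{A minimax framework}

\paragraph{Classes of protocols}
An \emph{adaptive} protocol repeatedly selects an item and receives its next label, at most $k$ times in total.
It may randomize, use all earlier labels, and return to earlier items.
A \emph{fixed} protocol chooses the number of labels for each item before seeing any label.
A \emph{single-label} protocol is a fixed one that labels no item twice.
We index these classes by $\star\in\{\ad,\fix,\one\}$.
In every class the final decision may use all the individual labels.
Unless stated otherwise, the protocol and the decision may depend on $F$.

\paragraph{Comparing two classifiers}
For $\{\pm1\}$-valued classifiers $f_1,f_2$, put $D=(f_1(X)-f_2(X))/2$.
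The difference of their accuracies is $\Delta=\E[DY]$.
For $0<2\epsilon\le r\le1$, let $\mathcal P(r,\epsilon)$ contain all laws of $(f_1(X),f_2(X),Y)$ with $\Prob(D\ne0)\le r$ and $|\Delta|\ge\epsilon$.
As in \cite{dh}, the benchmark is built without reference to the classifiers, so the protocol sees only labels.
The decision $\widehat h\in\{\pm1\}$ sees the labels and the predictions.
The minimax risk is
\[
R_k^\star(r,\epsilon)=\inf\ \sup_{\mathcal P(r,\epsilon)}\Prob(\widehat h\ne\sgn\Delta),
\]
where the infimum is over protocols of class $\star$ and decisions.

\paragraph{Agnostic learning}
Let $\mathcal H$ be a class of VC dimension $1\le d<\infty$, subject to the usual measurability conditions, and let $\err(f)=\Prob(f(X)\ne Y)$.
Here the protocol may also see the features of all items, so active learning is allowed.
The output $\widehat f$ may be any classifier. Define
\[
\mathcal E_k^\star(\mathcal H)=\inf\ \sup_{\text{laws of }(X,Y)}\ \E\Bigl[\err(\widehat f)-\inf_{f\in\mathcal H}\err(f)\Bigr].
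\]

\subsection{Parameters of the reliability distribution}

Our only standing assumption on $F$ is that $\mu=\E\rho>0$. Define
\[
W_\ad=\max_{0\le t\le1}t^2\bar F(t),\qquad
W_\fix=\max_{0\le t\le1}\frac{t^2\bar F(t)}{\log(e/\bar F(t))},
\]
where the last ratio is zero if $\bar F(t)=0$.
The maxima exist because $\bar F$ is upper semicontinuous.
We have $\bar F(t)\le W_\ad/t^2$, and
\begin{equation}\label{eq:tail}
\bar F(t)\le x\log(e/x)\qquad\text{whenever } x=W_\fix/t^2\le1.
\end{equation}
Indeed, \eqref{eq:tail} is clear if $\bar F(t)\le x$, and otherwise $\bar F(t)\le x\log(e/\bar F(t))\le x\log(e/x)$.
Integrating the two tail bounds gives
\begin{equation}\label{eq:mu}
\mu\le2\sqrt{W_\ad},\qquad \mu\le4\sqrt{W_\fix}.
\end{equation}

\subsection{A testing problem for one item}\label{sec:one}

Consider testing $Y=1$ against $Y=-1$ from the labels of one item, with $\rho\sim F$ as a nuisance variable.
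In this subsection $Y$ is uniform under $\Prob$, and
\[
u_n=\E[Y\mid L_1,\dots,L_n].
\]
Under the reference measure $\Prob_0$, the labels are independent fair signs.

\subsubsection{Likelihood ratios and vote counting}

Labels with mean $z$ have density $M_n(z)=\prod_{j\le n}(1+zL_j)$ with respect to $\Prob_0$. Put
\[
M_n^\pm(\rho)=\frac{M_n(\rho)\pm M_n(-\rho)}2,\qquad
A_n=\int M_n^+\,dF,\qquad B_n=\int M_n^-\,dF.
\]
Then $A_n$ is the density of the first $n$ labels under $\Prob$, and $u_n=B_n/A_n$.
Also $|M_n^-|\le M_n^+$, and $M_n^+(\rho)$ is a $\Prob_0$-martingale with mean one.

\begin{lemma}\label{lem:reflect}
For all $n\ge0$ and $\rho\in[0,1]$,
\begin{gather}
M_n^-(\rho)=\sgn(S_n)\,|M_n^-(\rho)|,\qquad |M_n^-(\rho)|\le\sinh(\rho|S_n|),\label{eq:odd}\\
1-\sqrt n\,\rho\le M_n^+(\rho)\le\cosh(\rho|S_n|).\label{eq:even}
\end{gather}
Consequently, $\sgn(S_\tau)$ is a likelihood ratio test at every bounded stopping time, for every $F$. Moreover,
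\begin{equation}\label{eq:half}
A_n\ge1/2\qquad\text{for all } n\le 1/(4\mu^2).
\end{equation}
\end{lemma}

\begin{proof}
Flipping the labels exchanges $M_n(\rho)$ and $M_n(-\rho)$, so we may assume $s=S_n\ge0$. Then
\[
M_n(\pm\rho)=(1-\rho^2)^{(n-s)/2}(1\pm\rho)^s.
\]
Thus $M_n^+$ and $M_n^-$ are the even and odd parts of $\sum_i\binom si\rho^i$, multiplied by a number in $[0,1]$.
Since $\binom si\le s^i/i!$, this proves \eqref{eq:odd} and the upper bound in \eqref{eq:even}.
For the lower bound, the inequality between arithmetic and geometric means gives $M_n^+\ge(1-\rho^2)^{n/2}$.
If $\sqrt n\rho\le1$, then $(1-\rho^2)^n\ge1-n\rho^2\ge(1-\sqrt n\rho)^2$, and otherwise the bound is trivial.
The last two claims follow by integrating over $F$.
\end{proof}

So the count determines the direction of the evidence, and $F$ affects only its strength $|u_n|$.

\subsubsection{Information per label}

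With $\tau$ ranging over all bounded stopping times $\tau\ge1$, define
\[
\Lambda_\one=\E u_1^2=\mu^2,\quad
\Lambda_\fix=\sup_{m\ge1}\frac{\E u_m^2}{m},\quad
\Lambda_\ad=\sup_\tau\frac{\E u_\tau^2}{\E\tau},\quad
\Lambda_\vote=\sup_\tau\frac{(\E|u_\tau|)^2}{\E\tau}.
\]

\begin{lemma}\label{lem:eff}
For each $N$, the largest efficiency of a scoring rule with $\tau\le N$ is $\max_{\tau\le N}\E u_\tau^2/\E\tau$, and it is attained with $g=u_\tau$.
The largest efficiency with $\tau\equiv m$ is $\E u_m^2/m$.
Every scoring rule with $g\in\{\pm1\}$ has efficiency at most $\Lambda_\vote$.
\end{lemma}

\begin{proof}
We have $\E\zeta=\E[gu_\tau]$ and $\E\zeta^2=\E g^2$.
The upper bounds follow from the Cauchy--Schwarz inequality and from $\E[gu_\tau]\le\E|u_\tau|$.
If $\tau$ is flip-invariant, then $g=u_\tau$ is an admissible score and gives equality in Cauchy--Schwarz.
For a general $\tau$, let $\tau^\pm$ be the flip-invariant stopping time that agrees with $\tau$ on $\{L_1=\pm1\}$.
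By symmetry, $\E u_\tau^2$ and $\E\tau$ are the averages of the corresponding quantities for $\tau^+$ and $\tau^-$.
So one of these two has at least as large a ratio as $\tau$.
\end{proof}

The next two theorems evaluate these quantities.

\begin{theorem}\label{thm:order}
For every $F$,
\[
\frac{W_\ad}{1300}\le\Lambda_\ad\le104\,W_\ad,\qquad
\frac{W_\fix}{37}\le\Lambda_\fix\le136\,W_\fix,\qquad
\mu^2\le\Lambda_\vote\le24\,\mu^2.
\]
The first two lower bounds hold for the efficiency of Algorithm~\ref{alg:filter} with tunings \eqref{eq:tune-ad} and \eqref{eq:tune-fix}, respectively.
These rules satisfy $\tau\le66/W_\ad$ and $\tau\le33/W_\fix$.
\end{theorem}

\begin{theorem}\label{thm:logconcave}
Suppose that $\rho<1$ and that the log-odds $\log\frac{1+\rho}{1-\rho}$ are constant or have a log-concave density on $(0,\infty)$.
Then $\Lambda_\ad=\Lambda_\fix=\mu^2$.
\end{theorem}

\begin{remark}
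We always have $\Lambda_\ad\ge\mu^2$, with equality for constant reliability.
An analysis that takes the worst $F$ with a given mean therefore cannot detect the benefit of relabeling.
\end{remark}

\subsection{Rates of convergence}

The following results hold for every $F$ and every $\star\in\{\ad,\fix,\one\}$.

\paragraph{Upper bounds}
We apply \eqref{eq:erm} to the scores of Algorithm~\ref{alg:filter}, or to $g=L_1$ when $\star=\one$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that, for all $k\ge1$,
\[
R_k^\star(r,\epsilon)\le2\exp\Bigl(-\frac{c\,k\Lambda_\star\epsilon^2}{r}\Bigr),\qquad
\mathcal E_k^\star(\mathcal H)\lesssim\min\Bigl\{1,\sqrt{\frac{d}{k\Lambda_\star}}\Bigr\}.
\]
\end{theorem}

\paragraph{Lower bounds}
No protocol in the same class improves on these rates, even if it interleaves items.

\begin{theorem}\label{thm:lower}
For all $k\ge1$,
\[
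R_k^\star(r,\epsilon)\ge\frac14\exp\Bigl(-\frac{3k\Lambda_\star\epsilon^2}{r}\Bigr),\qquad
\mathcal E_k^\star(\mathcal H)\ge\frac14\min\Bigl\{\frac12,\sqrt{\frac{d}{32k\Lambda_\star}}\Bigr\}.
\]
\end{theorem}

In particular, for $\delta\le1/8$, the budget that an adaptive protocol needs to find the better classifier with probability $1-\delta$ is of order
\[
\frac{r\log(1/\delta)}{\epsilon^2\,\sup_t t^2\,\Prob(\rho\ge t)}.
\]

\paragraph{The exact constant}
When the two classifiers are close in accuracy, $\Lambda_\star$ is the exact exchange rate.

\begin{theorem}\label{thm:sharp}
Fix $F$, $r\in(0,1]$ and $\kappa>0$, and let $\epsilon_k=\kappa\sqrt{r/k}$. Then
\[
\lim_{k\to\infty}R_k^\star(r,\epsilon_k)=\Phi\bigl(-\kappa\sqrt{\Lambda_\star}\bigr).
\]
For $\star=\ad$, the limit is attained by Algorithm~\ref{alg:pilot} followed by \eqref{eq:erm}, which uses none of $F$, $r$ and $\kappa$.
\end{theorem}

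Hence labeling once is asymptotically minimax among all protocols if and only if $\Lambda_\ad=\mu^2$.
This holds under the condition of Theorem~\ref{thm:logconcave}.

\section{Examples}

\paragraph{Clear and ambiguous items}
As in \cite{beigman}, let $\rho=1$ with probability $\eta$ and $\rho=0$ otherwise. Then
\[
\Lambda_\one=\eta^2,\qquad\Lambda_\fix\asymp\eta/\log(e/\eta),\qquad\Lambda_\ad\asymp\eta.
\]
The gain appears well before the constants of Theorem~\ref{thm:order} guarantee it.
Discard an item at its first disagreement, and accept it after $m$ unanimous labels.
This rule has
\[
\E\zeta=\eta,\qquad \E\zeta^2=\eta+(1-\eta)2^{1-m},\qquad \E\tau=\eta m+(1-\eta)(3-2^{2-m}).
\]
Its efficiency is more than $2.5$ times that of single labels at $(\eta,m)=(0.1,7)$, and more than $30$ times at $(0.01,12)$.
By continuity, the same is true if the ambiguous items have a small positive reliability.

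\paragraph{Beta reliabilities}
Let $\rho\sim\mathrm{Beta}(\alpha,\beta)$.
The density of $\lambda=\tanh^{-1}\rho$ is proportional to
\[
(\tanh\lambda)^{\alpha-1}(1-\tanh\lambda)^\beta(1+\tanh\lambda).
\]
Each factor is log-concave if $\alpha\ge1$, so labeling once is then asymptotically minimax for every $\beta>0$.
If $\beta=1$ and $\alpha\le1$, then $\mu\asymp\alpha$, while $\alpha/8\le\bar F(1/2)/4\le W_\ad\le\E\rho^2\le\alpha/2$.
Adaptive relabeling then saves a factor of order $1/\alpha$.

\paragraph{A Pareto tail}
If each $\rho_i$ were revealed along with a single label, weighting by $\rho_i$ would give efficiency $\E\rho^2$.
One might expect relabeling to recover this value, but in general it cannot.
For $\bar F(t)=\min\{1,w/t^2\}$ on $(0,1]$, with $0<w<1$, we have $\E\rho^2=w\log(e/w)$ and $\Lambda_\one\asymp\Lambda_\ad\asymp w$.

\section{Discussions}

We have characterized the value of repeated labels in model \eqref{eq:model} for every reliability distribution.
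The characterization holds up to absolute constants at all budgets, and exactly in the limit of close classifiers.
Relabeling gives a large gain precisely when the weak-$L^2$ norm of the reliability is much larger than its mean.

The independence of $\rho$ and $(X,Y)$ is essential to our upper bounds, because it makes the retained items representative.
If two classifiers rank differently on clear and on ambiguous items, filtering can select the wrong one.
We have not treated that situation, nor annotators with identities and individual skills, nor more than two classes.
We also do not know the exact cost of an unknown $F$ at small budgets.

\appendix

\section{Proof of Theorem \ref{thm:order}}

\subsection{Lower bounds}

Taking $\tau\equiv1$ gives $\Lambda_\vote\ge\mu^2$.
For the other two bounds, Lemma~\ref{lem:eff} shows that it suffices to bound the efficiency of Algorithm~\ref{alg:filter}.
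We may condition on $Y=1$, so that $\zeta=g$.
Both tunings satisfy $bt^2\ge32$ and $Jbt^2\ge32\log(e/\eta)$.

If $\rho\ge t$, Hoeffding's inequality gives $\Prob(S_{jb}<tjb/2\mid\rho)\le e^{-jbt^2/8}\le e^{-4j}$.
Summing over $j$ yields $\Prob(\zeta=1)\ge0.98\eta$.
For every $\rho\ge0$, the event $\zeta=-1$ requires $S_{Jb}\le-tJb/2$.
So $\Prob(\zeta=-1)\le e^{-Jbt^2/8}\le0.02\eta$.
It follows that $\E\zeta\ge0.96\eta$ and $\E\zeta\ge0.96\,\E\zeta^2$, and hence
\begin{equation}\label{eq:yield}
(\E\zeta)^2/\E\zeta^2\ge0.9\,\eta.
\end{equation}

Under \eqref{eq:tune-fix}, we have $\tau=b\le33\log(e/\eta)/t^2=33\eta/W_\fix$.
By \eqref{eq:yield}, the efficiency is at least $W_\fix/37$.

Under \eqref{eq:tune-ad}, we have $b\le33/t^2$ and $\eta J\le\eta(2+\log(1/\eta))\le2$.
Therefore $\tau\le Jb\le66/W_\ad$.
An item with $\rho<t/4$ passes the $j$th check with probability at most $2e^{-jbt^2/32}\le2e^{-j}$.
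It thus uses at most $1+2/(e-1)<3$ blocks on average.
The remaining items use at most $J$ blocks each, and their proportion is $\bar F(t/4)\le16W_\ad/t^2=16\eta$.
Hence
\[
\E\tau\le(3+16\eta J)\,b\le1155/t^2.
\]
By \eqref{eq:yield}, the efficiency is at least $0.9\,\eta t^2/1155\ge W_\ad/1300$.

\subsection{Upper bounds}

\paragraph{Step 1: Passing to fair coins.}
Let $\tau\ge1$ be a bounded stopping time.
Set $n_*=\lfloor1/(4\mu^2)\rfloor$ and $\sigma=\min\{\tau,n_*\}$.
Markov's inequality and \eqref{eq:half} give
\begin{equation}\label{eq:trunc}
\Prob(\tau>n_*)\le\frac{\E\tau}{n_*+1}\le4\mu^2\,\E\tau,\qquad
\E_0\sigma\le2\,\E_0[A_\sigma\sigma]\le2\,\E\tau.
\end{equation}
Suppose that the integral defining $B_\sigma$ is split as $B'+B''$ along a partition of $[0,1]$, which may depend on the labels.
By \eqref{eq:odd}, the two parts have the same sign, so $|B'|\le|B_\sigma|\le A_\sigma$.
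Thus $B_\sigma^2=B'^2+B''(B_\sigma+B')\le B'^2+2|B''|A_\sigma$.
Using \eqref{eq:half} again,
\begin{equation}\label{eq:split}
\E u_\sigma^2=\E_0\bigl[B_\sigma^2/A_\sigma\bigr]\le2\,\E_0B'^2+2\,\E_0|B''|.
\end{equation}

\paragraph{Step 2: Bounding $\Lambda_\ad$.}
We let the path of the count choose the partition.
Put $S^*=\max_{n\le\sigma}|S_n|$.
Let $B'$ be the integral over $\{\rho:\rho S^*<1\}$, and let $B''$ be the rest.
By \eqref{eq:odd} and the convexity of $\sinh$ on $[0,1]$, we have $|B'|\le\sinh(1)\,\mu|S_\sigma|$.
Since $\E_0S_\sigma^2=\E_0\sigma$, this gives
\[
2\,\E_0B'^2\le3\mu^2\,\E_0\sigma.
\]

For fixed $\rho>0$, let $T$ be the first time at which $\rho|S_n|\ge1$.
Then $\{\rho S^*\ge1\}=\{T\le\sigma\}$.
Moreover $\rho|S_T|<1+\rho\le2$, so $M_T^+(\rho)\le\cosh2<4$ by \eqref{eq:even}.
Optional stopping gives
\[
\E_0\bigl[M_\sigma^+(\rho)\mathbf 1(T\le\sigma)\bigr]=\E_0\bigl[M_T^+(\rho)\mathbf 1(T\le\sigma)\bigr]\le4\,\Prob_0(\rho S^*\ge1).
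\]
We integrate over $\rho$ first, for each fixed path, using $F\{\rho:\rho S^*\ge1\}\le W_\ad(S^*)^2$.
Doob's $L^2$ inequality then yields
\[
\E_0|B''|\le4W_\ad\,\E_0(S^*)^2\le16W_\ad\,\E_0\sigma.
\]
Combining these bounds with \eqref{eq:trunc}, \eqref{eq:split} and \eqref{eq:mu}, we obtain
\[
\E u_\tau^2\le\E u_\sigma^2+\Prob(\tau>n_*)\le(10\mu^2+64W_\ad)\,\E\tau\le104W_\ad\,\E\tau.
\]

\paragraph{Step 3: Bounding $\Lambda_\fix$.}
Fix $m$ and let $p=mW_\fix$.
If $p>1/64$, then $\E u_m^2\le1\le64p$.
Otherwise \eqref{eq:mu} gives $m\le1/(4\mu^2)$, so \eqref{eq:split} applies with $\sigma=m$.
Put $\ell=\log(e/p)\ge5$ and $t_1=\sqrt{\ell/(2m)}$.
Let $B'$ be the integral over $\rho<t_1$.
Applying \eqref{eq:tail} with $x=2p/\ell$,
\[
\E_0|B''|\le\bar F(t_1)\le\frac{2p}{\ell}(\ell+\log\ell)\le4p.
\]
Since $\E_0[M_m(z)M_m(z')]=(1+zz')^m$, we have
\[
\E_0M_m^-(\rho)^2=\frac{(1+\rho^2)^m-(1-\rho^2)^m}{2}\le\sinh(m\rho^2).
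\]
We apply Minkowski's inequality and treat $\rho<m^{-1/2}$ and $m^{-1/2}\le\rho<t_1$ separately.
By \eqref{eq:mu} and \eqref{eq:tail},
\[
(\E_0B'^2)^{1/2}\le\sqrt{m\sinh1}\;\mu+e^{\ell/4}\bar F(m^{-1/2})\le5\sqrt p+e^{\ell/4}p\ell\le8\sqrt p.
\]
The last step uses $e^{\ell/4}\sqrt p\,\ell=e^{1/2}\ell e^{-\ell/4}\le4e^{-1/2}<3$.
Now \eqref{eq:split} gives $\E u_m^2\le136p=136\,mW_\fix$.

\paragraph{Step 4: Bounding $\Lambda_\vote$.}
Let $Q_z$ be the law of $(L_1,\dots,L_\sigma)$ when the labels are i.i.d.\ with mean $z$.
Then $\E_0|M_\sigma^-(\rho)|=\mathrm{TV}(Q_\rho,Q_{-\rho})$.
For $\rho\le1/2$, Wald's identity gives
\[
\mathrm{KL}(Q_0\|Q_{\pm\rho})=-\tfrac12\log(1-\rho^2)\,\E_0\sigma\le\rho^2\,\E_0\sigma.
\]
By the triangle inequality and Pinsker's inequality, $\mathrm{TV}(Q_\rho,Q_{-\rho})\le2\rho\sqrt{\E_0\sigma}$.
This bound is trivially true for $\rho>1/2$, because either $\sigma\ge1$ always or $\sigma\equiv0$.
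Hence $\E|u_\sigma|=\E_0|B_\sigma|\le2\mu\sqrt{\E_0\sigma}$. By \eqref{eq:trunc},
\[
\E|u_\tau|\le\E|u_\sigma|+\sqrt{\Prob(\tau>n_*)}\le(2\sqrt2+2)\,\mu\sqrt{\E\tau}.
\]
Squaring completes the proof. \qed

\section{Proof of Theorem \ref{thm:logconcave}}

Write $\rho=\tanh\lambda$, so that $\lambda$ is half the log-odds.
Then $M_n(\pm\rho)=e^{\pm\lambda S_n}/\cosh^n\lambda$.
Let $\E_n$ denote expectation when the law of $\lambda$ is reweighted by $\cosh^{-n}\lambda$.
The reweighted law is again a point mass or has a log-concave density $p_n$.
We have
\[
u_n=U_n(S_n),\qquad U_n(s)=\frac{\E_n\sinh(s\lambda)}{\E_n\cosh(s\lambda)},\quad s\in\mathbb R.
\]

\paragraph{Step 1: $U_n(s)/s$ is nonincreasing on $(0,\infty)$.}
Let $\lambda'$ be an independent copy of $\lambda$ under $\E_n$.
Put $\Sigma=\lambda+\lambda'$, $\Gamma=\lambda-\lambda'$ and $C(s)=\E_n\cosh(s\lambda)$.
The addition formulas and the symmetry between $\lambda$ and $\lambda'$ give
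\[
U_n(s)=\frac{\E_n\sinh(s\Sigma)}{2C(s)^2},\qquad
U_n'(s)=\frac{\E_n[\Sigma\cosh(s\Gamma)]}{2C(s)^2}\ge0.
\]
Given $\Sigma$, the density of $\Gamma$ at $y$ is proportional to $p_n(\frac{\Sigma+y}2)\,p_n(\frac{\Sigma-y}2)$.
It is even, log-concave and supported in $[-\Sigma,\Sigma]$, so it is nonincreasing in $|y|$.
Since $\cosh(sy)$ increases with $|y|$, its conditional mean is at most its average over $[-\Sigma,\Sigma]$:
\[
\E_n[\cosh(s\Gamma)\mid\Sigma]\le\frac{\sinh(s\Sigma)}{s\Sigma}.
\]
This also holds for a point mass, where $\Gamma=0$.
Thus $U_n'(s)\le U_n(s)/s$, which proves the claim.

\paragraph{Step 2: Bounding the increments of $u_n$.}
Write $U=U_{n+1}$. For $s\ge1$, Step 1 gives
\[
0\le U(s+1)-U(s-1)\le\frac{2U(s+1)}{s+1}\le2U(1).
\]
Since $U$ is odd, $0\le U(s+1)-U(s-1)\le2U(1)$ for every integer $s$. Furthermore,
\[
U(1)=\frac{\E[\tanh\lambda\,\cosh^{-n}\lambda]}{\E[\cosh^{-n}\lambda]}\le\E\tanh\lambda=\mu,
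\]
because an increasing and a decreasing function of $\lambda$ have nonpositive covariance.

Given the first $n$ labels, $u_{n+1}$ therefore takes two values at distance at most $2\mu$.
Its conditional mean is $u_n$, and its conditional variance is at most $\mu^2$.
So $u_n^2-n\mu^2$ is a supermartingale starting from zero, and $\E u_\tau^2\le\mu^2\E\tau$ for all bounded $\tau$.
As $\mu^2\le\Lambda_\fix\le\Lambda_\ad$, the theorem follows. \qed

\section{Proof of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:sharp}}

\subsection{Proof of Theorem \ref{thm:upper}}

By Theorem~\ref{thm:order}, the rule used for class $\star$ has $\zeta\in\{0,\pm1\}$, $\eff(\tau,g)\gtrsim\Lambda_\star$ and $\tau\le\tau_{\max}\lesssim1/\Lambda_\star$.
For $\star=\one$ these properties are immediate.
If $k<2\E\tau$, then $k\Lambda_\star\lesssim1$, and both claims are trivial for suitable constants.
Otherwise we score $n=\lfloor k/(2\E\tau)\rfloor\ge k/(4\E\tau)$ items.
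The expected cost is at most $k/2$.
By the multiplicative Chernoff bound, the budget is exceeded with probability at most
\begin{equation}\label{eq:overrun}
\exp\bigl(-k/(6\tau_{\max})\bigr)\le\exp(-c'k\Lambda_\star),
\end{equation}
where $c'>0$ is absolute.
It remains to analyze \eqref{eq:erm} when all $n$ items are scored regardless of cost.

\paragraph{Comparison}
Assume without loss of generality that $\Delta>0$.
An error requires $\sum_iD_ig_i\le0$.
The summands are i.i.d.\ and bounded by one, with mean $a=\Delta\E\zeta$ and second moment at most $v=r\E\zeta^2$.
Also $a\le v$, because $\Delta\le r$ and $\zeta\le\zeta^2$.
Bernstein's inequality bounds the error probability by
\[
\exp\Bigl(-\frac{na^2}{2v+4a/3}\Bigr)\le\exp\Bigl(-\frac{na^2}{4v}\Bigr)\le\exp\Bigl(-\frac{k\epsilon^2\eff(\tau,g)}{16r}\Bigr).
\]
Adding \eqref{eq:overrun} and using $\epsilon^2/r\le1$ proves the first claim.

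\paragraph{Learning}
We have $\E[gf(X)]=(1-2\err(f))\,\E\zeta$. The excess error is therefore at most
\[
\frac1{\E\zeta}\sup_{f\in\mathcal H}\Bigl|\frac1n\sum_{i=1}^ng_if(X_i)-\E[gf(X)]\Bigr|.
\]
For any $m$ points and independent fair signs $\omega_i$, the chaining bound for VC classes \cite{dl} states that $\E\sup_{f\in\mathcal H}|\sum_{i\le m}\omega_if(x_i)|\lesssim\sqrt{dm}$.
After symmetrization, we apply it to the items with $g_i\ne0$, whose expected number is $n\E\zeta^2$.
The expected excess error is then at most a constant times
\[
\frac{\sqrt{d\,\E\zeta^2/n}}{\E\zeta}\lesssim\sqrt{\frac d{k\Lambda_\star}}.
\]
The probability \eqref{eq:overrun} is at most of the same order. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}

Let $\tau_i$ be the number of labels that the protocol requests for item $i$.
Let $u^{(i)}$ be the function $u_{\tau_i}$ of Section~\ref{sec:one}, evaluated at those labels.
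At most $k$ of the $u^{(i)}$ are nonzero.

Condition on the protocol's random seed, on any features that it sees, and on the entire label sequences of all items other than $i$.
Whether the protocol requests label $n+1$ of item $i$ is then determined by the first $n$ labels of that item.
So $\tau_i$ becomes a bounded stopping time $\tau$ for one item, possibly identically zero.
It is constant for a fixed protocol, and is also at most one for a single-label protocol.
Writing $\E_{\rm u}$ for expectation in the one-item problem with uniform $Y$, we have in every class
\begin{equation}\label{eq:item}
\E_{\rm u}u_\tau^2\le\Lambda_\star\,\E_{\rm u}\tau.
\end{equation}

\paragraph{Comparison}
Let $\theta=\epsilon/r\le1/2$. For $h=\pm1$, define $\Prob_h$ by taking $Y$ uniform and
\[
\Prob_h(D=w\mid Y)=\frac r2(1+h\theta wY)\quad(w=\pm1),\qquad \Prob_h(D=0\mid Y)=1-r.
\]
When $D=0$, both classifiers predict $1$.
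These laws lie in $\mathcal P(r,\epsilon)$ and have $\Delta=h\epsilon$.

Let $\mathcal T$ be the transcript of the protocol, including its seed.
Its law does not depend on $h$.
Summing \eqref{eq:item} over the items gives
\begin{equation}\label{eq:V}
\E V\le k\Lambda_\star\epsilon^2/r,\qquad\text{where } V=r\theta^2\sum_i(u^{(i)})^2.
\end{equation}
The likelihood of $\mathcal T$ factorizes over items.
So, given $\mathcal T$, the $Y_i$ are independent with means $u^{(i)}$, and the $D_i$ are independent with
\[
\Prob_h(D_i=w\mid\mathcal T)=\frac r2\bigl(1+h\theta wu^{(i)}\bigr),\qquad w=\pm1.
\]
The log-likelihood ratio of all the data is therefore
\begin{equation}\label{eq:llr}
Z=2\sum_iD_i\tanh^{-1}(\theta u^{(i)}).
\end{equation}
Since $x\tanh^{-1}x\le x^2/(1-x^2)$, we have $\E_1[Z\mid\mathcal T]\le2V/(1-\theta^2)\le3V$.
By \eqref{eq:V}, the divergence between the two laws of the data is at most $3k\Lambda_\star\epsilon^2/r$.
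The Bretagnolle--Huber inequality \cite{tsybakov} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$.
This proves the first claim.

\paragraph{Learning}
Let $X$ be uniform on a shattered set $\{x_1,\dots,x_d\}$.
For $h\in\{\pm1\}^d$ and $\theta\le1/2$, let $\E_h[Y\mid X=x_j]=\theta h_j$.
Write $P_h$ for the law of the features and the transcript, and $h^j$ for $h$ with coordinate $j$ flipped.

The observed labels of an item at $x_j$ have density $1+\theta h_ju^{(i)}$ with respect to their law under uniform $Y$. Hence
\[
\mathrm{KL}(P_h\|P_{h^j})=\sum_i\E_h\Bigl[\mathbf 1(X_i=x_j)\log\frac{1+\theta h_ju^{(i)}}{1-\theta h_ju^{(i)}}\Bigr].
\]
Condition as in \eqref{eq:item}, with $X_i=x_j$.
The $i$th term becomes the divergence between the laws with densities $1\pm\theta h_ju_\tau$.
It is at most their $\chi^2$ divergence, which is
\[
\E_{\rm u}\frac{4\theta^2u_\tau^2}{1-\theta h_ju_\tau}\le8\theta^2\Lambda_\star\,\E_{\rm u}\tau\le16\theta^2\Lambda_\star\,\E_{\rm u}\bigl[(1+\theta h_ju_\tau)\tau\bigr].
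\]
The last expectation is the conditional mean of $\tau_i$ under $h$.
Summing over $i$ and $j$ gives
\[
\sum_{j=1}^d\mathrm{KL}(P_h\|P_{h^j})\le16\theta^2k\Lambda_\star.
\]

Take $\theta^2=\min\{1/4,\ d/(32k\Lambda_\star)\}$.
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_h,P_{h^j})$ over $h$ and $j$ is at most $1/2$.
Pairing $h$ with $h^j$, as in Assouad's lemma, shows that the average of $P_h(\widehat f(x_j)\ne h_j)$ is at least $1/4$.
The excess error equals $(\theta/d)\sum_j\mathbf 1(\widehat f(x_j)\ne h_j)$.
Its expectation, averaged over $h$, is thus at least $\theta/4$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\paragraph{Lower bound}
We use the pair $\Prob_{\pm1}$ of Section~\ref{sec:lowerproof}, now with $\theta=\epsilon_k/r\to0$.
By symmetry, the Bayes error given $\mathcal T$ is
\[
e(\mathcal T)=\Prob_1(Z<0\mid\mathcal T)+\tfrac12\Prob_1(Z=0\mid\mathcal T).
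\]
Fix $K>0$. We claim that $e(\mathcal T)-\Phi(-\sqrt V)\to0$ uniformly over transcripts with $V\le K$.

It suffices to consider sequences of transcripts along which $V\to v\in[0,K]$.
Under $\Prob_1(\cdot\mid\mathcal T)$, the sum \eqref{eq:llr} has mean $(2+o(1))V$ and variance $(4+o(1))V$.
Its terms are independent and uniformly $O(\theta)$.
If $v>0$, the Lindeberg theorem gives $e(\mathcal T)\to\Phi(-\sqrt v)$.
If $v=0$, the conditional divergence tends to zero, so $e(\mathcal T)\to1/2$.
This proves the claim.

It follows that $\E\,e(\mathcal T)\ge\E\,\Phi(-\sqrt V)-\Phi(-\sqrt K)-o(1)$, uniformly over protocols.
The function $v\mapsto\Phi(-\sqrt v)$ is convex and decreasing, and $\E V\le\kappa^2\Lambda_\star$ by \eqref{eq:V}.
Applying Jensen's inequality and letting $K\to\infty$ gives
\[
\liminf_{k\to\infty} R_k^\star(r,\epsilon_k)\ge\Phi\bigl(-\kappa\sqrt{\Lambda_\star}\bigr).
\]

\paragraph{Upper bound}
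We analyze Algorithm~\ref{alg:pilot} in three steps.

\subparagraph{Step 1: The pilot selects a nearly optimal rule.}
Let $\gamma$ be the Wasserstein-1 distance between $\widehat F$ and $F$.
Each pilot value differs from its $\rho_i$ by at most $n_0^{-1/2}$ in expectation.
The empirical law of those $\rho_i$ is within expected distance $\int_0^1\sqrt{\bar F(1-\bar F)/n_0}\,dt\le n_0^{-1/2}$ of $F$.
So $\gamma\le k^{-1/8}$ with probability tending to one.
The law of $\widehat F$ does not depend on the law of $(X,Y)$.
We condition on any pilot with $\gamma\le k^{-1/8}$, and all estimates below are uniform over such pilots.

If $|\varphi|\le1$, then $\rho\mapsto\E[\varphi(\xi_1,\dots,\xi_N)\mid\rho]$ is $N$-Lipschitz, by coupling the coordinates.
For every scoring rule with $\tau\le N$, replacing $F$ by $\widehat F$ therefore changes each of $\E\zeta$, $\E\zeta^2$ and $\E\tau$ by at most $N^2\gamma=o(1/N)$.
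Comparing the selected rule with $\tau\equiv1$ shows that, for large $k$,
\[
\widehat\E\zeta=\widehat\E\zeta^2=\widehat\E\,\widehat u_\tau^2\ge(\mu-\gamma)^2.
\]
This is bounded away from zero.
So the efficiencies of the selected rule under $F$ and $\widehat F$ have ratio $1+o(1)$.

By Lemma~\ref{lem:eff}, the selected rule is at least as efficient under $\widehat F$ as any fixed scoring rule, once $N$ exceeds the horizon of that rule.
For a fixed rule with $\E\zeta>0$, the efficiency under $\widehat F$ converges to the efficiency under $F$.
Taking the supremum over fixed rules, the selected rule has $\eff(\tau,g)\ge\Lambda_\ad-o(1)$ under $F$.

\subparagraph{Step 2: The budget suffices.}
The pilot costs at most $k^{2/3}$ labels.
The main stage has expected cost at most $(1-1/N)(1+N^2\gamma)k$ and variance at most $kN^2$.
For large $k$, the expected total is at most $k-k/(2N)$.
By Chebyshev's inequality, the budget is exceeded with probability at most $4N^4/k\to0$.

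\subparagraph{Step 3: The error probability.}
Assume $\Delta\ge\epsilon_k$, the other sign being symmetric.
Let $a$ and $s^2$ be the mean and variance of $\sum_{i\le n}D_ig_i$. Then
\[
a\ge n\epsilon_k\E\zeta\to\infty,\qquad s^2\le nr\,\E\zeta^2,\qquad n=(1+o(1))\,k/\E\tau.
\]
If $s^2\le a$, Chebyshev's inequality bounds the error probability by $1/a$.
Otherwise, since the summands are bounded, the Berry--Esseen theorem bounds it by $\Phi(-a/s)+O(a^{-1/2})$.
In that case
\[
a/s\ge(1+o(1))\,\kappa\sqrt{\eff(\tau,g)}\ge\kappa\sqrt{\Lambda_\ad}-o(1).
\]
The error probability is thus at most $\Phi(-\kappa\sqrt{\Lambda_\ad})+o(1)$, uniformly over $\mathcal P(r,\epsilon_k)$.

For $\star=\fix$, apply Step 3 to the rule $(m,u_m)$ with $n=\lfloor k/m\rfloor$, and then optimize over $m$.
For $\star=\one$, take $m=1$. \qed

\end{document}
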